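# SAFE UPDATES UNDER LOG LOSS: WHAT EARLY LABELS CAN DO FOR A BINARY SLOW TASK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

After a shift, a multi-task model has to update its slow tasks from the early labels of its fast ones. Under shared-factor shift, the projected update lowers expected squared error by a known amount, whatever happens on the factors that no fast task reads. Yet most slow tasks are binary and are scored by log loss. Is any update safe for that loss, and which is best? The projected update is not safe: its worst case is below not adapting at every sample size. We show that a guarantee still exists, with no bound on the unread change. When the read change is known and the task's intercept is unread, the best safe update is the conditional expectation of the *old* logit given the refit and the unread features. For Gaussian features we also solve the maximin problem exactly, over all predictors. The solution is logistic and serves the refit's weights times a factor clipped to $[0,1]$. Its proof rests on a Harnack inequality for the logistic-normal integral. With noisy early labels we construct exactly safe updates, and find the sharp improvement for small shifts.

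## 1 INTRODUCTION

A recommender learns quickly whether an item was clicked and slowly whether it was bought. Anonymous (2027) models a shift in such a system as a change of gains on factors that all tasks share. The early labels reveal the gains of the factors that fast tasks read, and leave the other gains open. That paper calls an update *safe* if its improvement over not adapting does not depend on the unread gains. Its *projected update* is the best safe update, and also has the best worst case among all updates.

This theorem concerns squared error, measured on the logit if the task is binary. Four of that paper's five replays are scored by log loss. For log loss it gives no such theorem, and its table of assumptions says that a guarantee would need the unread change to be bounded.

The obvious remedy is to linearize, since log loss is nearly quadratic for a small update. But the unread change need not be small, and a large one saturates the logistic link. It then weakens the effect of every other factor on the label, including the factors whose gains are known exactly.

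We therefore ask what early labels can guarantee under log loss when the unread change is arbitrary. The answer reverses the projection. Under squared error one projects the new prediction away from the unread features. Under log loss one projects the old prediction onto the new one.

Our contributions are:

- **The safe updates.** No nonzero update that is linear in the early labels has a nonnegative worst case (Proposition 1). For every feature law we characterize the safe updates and find the best one (Theorem 1).
- **The best worst case.** Under log loss the maximin update can differ from the best safe one. For Gaussian features we find it exactly, for shifts of any size (Theorem 2).
- **Finitely many labels.** Under a density condition, quadratic updates can be exactly safe at every sample size. For small shifts we determine the best safe improvement and, for Gaussian features, the best worst-case improvement, with sharp constants (Theorem 3).

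## 2 BINARY SLOW TASKS AFTER A SHIFT

We borrow the running example of Anonymous (2027) and make purchase binary. Appeal, quality and intent are independent standard Gaussian factors, with weights $(-.44,\,1.2,\,.92)$ in the frozen purchase logit. The fast tasks read appeal and quality. They read neither intent nor purchase's intercept.

Suppose unlimited early labels show that a campaign raised the gains of appeal and quality by 10%. The projected update raises both weights by 10%, and both new weights are correct. Now let the campaign also raise the gain of intent a great deal. Intent then decides most purchases, so appeal and quality predict them *less* well than before. The update has increased the log loss.

No other update can be guaranteed to help here. A suitable random intercept turns the campaign's purchase probabilities, on average, into exactly those of the frozen model (Lemma 1). Had the two gains fallen by 10% instead, a strict improvement could be guaranteed (Theorem 2). Squared error treats these two campaigns alike, and log loss does not.

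## 3 FROM THE REFIT TO THE MAXIMIN UPDATE

### 3.1 MODEL AND PROBLEM

**Setting.** Fix one slow task. On a served input $x$, let $\ell_0$ be its frozen logit, $z\in\mathbb R^k$ its read features and $b\in\mathbb R^d$ its unread features. They are square integrable, with a known joint law. Write $\sigma$ for the logistic function, $A(\ell)=\log(1+e^\ell)$ and $p_0=\sigma(\ell_0)$. A *world* $(\theta,\mu,u)$ gives the label probability

$$p=\sigma(\ell_\theta+\mu+u\cdot b),\qquad \ell_\theta=\ell_0+\theta\cdot z .$$

Here $\theta$ is the read part of the shift, $\ell_\theta$ is the *refit*, and $(\mu,u)$ is the unread part. The *level* $\mu$ is the gain of a constant factor that only the slow task reads. It lets that task's base rate move unseen. Proposition 2 treats the case without a level.

**Early labels.** They supply $\hat\theta\sim\mathcal N(\theta,F^{-1})$ with $F\succ0$, independent of $x$ and of the unread part given $\theta$. We say that $\theta$ is *known* in the limit $\hat\theta=\theta$. The class $\Gamma_v$ holds all laws with $\theta\sim\mathcal N(0,vI)$ and an arbitrary law of $(\mu,u)$ given $\theta$.

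**Problem.** An *update* is any function $f(x;\hat\theta)$ that is square integrable at each $\theta$. It serves the logit $\ell_0+f$. Against a label probability $q$, it lowers log loss by

$$\mathcal I(f;q)=\mathbb E\big[qf-A(\ell_0+f)+A(\ell_0)\big]=\mathbb E\,\mathrm{kl}(q,p_0)-\mathbb E\,\mathrm{kl}\big(q,\sigma(\ell_0+f)\big).\tag{1}$$

Here $\mathrm{kl}$ is the Bernoulli divergence, and the expectation is over $x$ and the label noise. The update is *safe* if, at each $\theta$, $\mathcal I(f;p)$ does not depend on $(\mu,u)$. It is *maximin* if it maximizes the worst-case improvement.

**Gaussian features.** Some results take $(\ell_0,z,b)$ to be jointly Gaussian. We may then take $b\sim\mathcal N(0,I)$ and write $z=Mr$ plus an affine function of $b$, with $r\sim\mathcal N(0,I)$ independent of $b$. After shifting $(\mu,u)$ by an amount that depends on $\theta$,

$$\ell_0=m+\beta\cdot b+\alpha\cdot r,\qquad p=\sigma(\mu+u\cdot b+\gamma\cdot r),\qquad\gamma=\alpha+M^\top\theta.\tag{2}$$

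So $\alpha$ holds the old read weights and $\gamma$ the new ones.

### 3.2 WHY THE PROJECTED UPDATE CAN LOSE

**Proposition 1 (Linear updates lose).** *Let $\theta\sim\mathcal N(0,vI)$, and let $f$ satisfy $0<\mathbb Ef^2<\infty$ and $\mathbb E[f\mid x]=0$. Its worst-case improvement over $\Gamma_v$ is strictly negative. This also holds without a level, if $u_0\cdot b\neq0$ almost surely for some $u_0$.*

The proposition covers every nonzero update that is linear in $\hat\theta$. No fixed reweighting of the projection can therefore repair it.

The loss can exceed the promised improvement by an order of magnitude. For Gaussian features and known $\theta$, the projected update serves $m+\beta\cdot b+\gamma\cdot r$. Put $\Lambda(\gamma)=\mathbb EA(m+\beta\cdot b+\gamma\cdot r)$, which increases with $\|\gamma\|$. Gaussian integration by parts gives

$$\mathcal I=\langle\gamma,\gamma-\alpha\rangle\,\mathbb E[p(1-p)]-\{\Lambda(\gamma)-\Lambda(\alpha)\}.$$

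The first term vanishes as the unread part grows. If $\langle\alpha,\gamma-\alpha\rangle>0$, what remains is a loss of first order in the shift. The improvement promised under squared error is of second order.

### 3.3 WHICH UPDATES ARE SAFE

Let $\bar f_\theta(x)$ be the mean of $f$ over the label noise, and let $\bar\ell_\theta=\mathbb E[\ell_0\mid\ell_\theta,b]$.

**Theorem 1 (A safe update can only forget).** *For any feature law:*

*(i) $f$ is safe if and only if $\mathbb E[\bar f_\theta\mid\ell_\theta,b]=0$ for every $\theta$. If $(\ell_\theta,b)$ has an exponential moment, constant improvement on any nonempty open set of unread parts already forces this condition.*

*(ii) A safe update improves by $\mathbb EA(\ell_0)-\mathbb EA(\ell_0+f)$ against every label probability that is a function of $(\ell_\theta,b)$.*

*(iii) This is at most $\mathbb EA(\ell_0)-\mathbb EA(\bar\ell_\theta)$, with equality only if $\bar\ell_\theta$ is served. For known $\theta$, serving $\bar\ell_\theta$ is the unique best safe update. It strictly improves unless $\ell_0$ is a function of $(\ell_\theta,b)$.*

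The early labels thus act by elimination. They show that the component $\ell_0-\bar\ell_\theta$ of the old logit has become noise, and the update deletes it. By (ii), the improvement would be the same if the slow labels were coin flips. By (i), bounding the unread part does not make more updates safe.

### 3.4 WHICH UPDATE HAS THE BEST WORST CASE

Under squared error an unsafe update can lose without bound, so the maximin update must be safe. Under log loss the improvement of a fixed update is bounded. An unsafe update may then beat every safe one in every world.

**Theorem 2 (The maximin update).** *Let the features be Gaussian, $\theta$ known and $\gamma\ne0$. Put $\lambda=\langle\alpha,\gamma\rangle/\|\gamma\|^2$. Among all updates, exactly one is maximin. It serves*

$$\ell^*=\begin{cases}m+\beta\cdot b,&\lambda\le0,\\ m+\beta\cdot b+\lambda\,\gamma\cdot r,&0\le\lambda\le1,\\ \mu^*+u^*\cdot b+\gamma\cdot r,&\lambda>1,\end{cases}$$

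*where $(\mu^*,u^*)$ is the unique solution of*

$$\mathbb E\big[\sigma'(\ell^*)\,(\ell^*-\ell_0)\,(1,b)\big]=0.\tag{3}$$

*Its worst-case improvement is $\mathrm{Val}=\mathbb E\,\mathrm{kl}(\sigma(\ell^*),p_0)$. This is positive unless $\alpha$ lies on the segment from $0$ to $\gamma$.*

The served read weights are the point of that segment nearest to $\alpha$. For $0\le\lambda\le1$ this is the safe update of Theorem 1. For $\lambda>1$, equation 3 is the projected update, computed in the Fisher geometry of the model it serves. The refit's weights are served in full exactly when $\gamma$ lies in the ball with diameter $[0,\alpha]$.

Table 1: The running example, with $\alpha=(-.44,1.2)$.

| campaign | refit $\gamma$ | $\lambda$ | maximin read weights |
|---|---|---|---|
| both read gains up 10% | $(-.484,\,1.32)$ | $.909$ | $(-.44,\,1.2)$, no update |
| appeal's gain up by 1 | $(-.84,\,1.2)$ | $.843$ | $(-.708,\,1.012)$ |
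| both read gains down 10% | $(-.396,\,1.08)$ | $1.111$ | $(-.396,\,1.08)$, the refit |

In the second row the weight on quality falls, although its gain is known not to have moved.

**Two ingredients.** Let $L$ be standard logistic and $Z$ standard Gaussian, independent. For $\lambda\le1$ the least favourable law comes from a known identity.

**Lemma 1 (Bridge law; Wang & Louis, 2003; Lee & Dunson, 2024; for $c=0$, Andrews & Mallows, 1974).** *For $0\le c<1$ there is an independent $T_c>0$, with mean $(1-c^2)\pi^2/3$, such that $cL+\sqrt{T_c}Z$ is standard logistic. Hence $\sigma(y)=\mathbb E\,\sigma\big((y-\sqrt{T_c}Z)/c\big)$ for $0<c<1$.*

It follows that $\sigma(m'+\beta'\cdot b+c\,\gamma\cdot r)$ is a mixture of worlds with read weights $\gamma$, for all $m'$, $\beta'$ and $0<c\le1$.

For $\lambda>1$ we must show that one world is as unfavourable as every mixture, although the improvement is not convex in the unread part. Define the logistic-normal integral and its associated functions by

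$$P_w(\mu)=\mathbb E\,\sigma(\mu+\sqrt wZ),\qquad V=-\log P_w',\qquad\kappa=V'',\qquad\psi=\log\kappa,$$

with primes denoting derivatives in $\mu$.

**Lemma 2 (A Harnack inequality).** *For all $w>0$ and $\mu\in\mathbb R$, we have $0<\kappa<1/w$ and*

$$Q:=\psi''-\kappa-V'\psi'\ \ge\ -1/w .$$

Appendix B shows that this inequality turns every stationary world into a globally worst one.

**Without a level.** The update of Theorem 2 keeps its guarantee when the level cannot move. It also stays nearly optimal, because several unread factors can imitate a random level.

**Proposition 2 (Unread factors act as a level).** *In Theorem 2, let the features be centred and $d\ge1$, and allow only worlds with $\mu=0$. The maximin improvement $\mathrm{Val}^\circ$ satisfies*

$$\mathrm{Val}\le\mathrm{Val}^\circ\le\mathrm{Val}+\min\{1,\,C(1-\lambda)_+^2\}/d,$$

*where $C$ depends only on $\mathbb E\ell_0^2$.*

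## 4 THE ROTATED UPDATE: FINITELY MANY EARLY LABELS

With noisy labels, Theorem 1(i) conditions on a refit that is itself unknown. The condition can still be met exactly, by an update that is quadratic in $\hat\theta$.

**The update.** Take Gaussian features with $\alpha\neq0$. Split $M^\top\theta=\theta_0\alpha+\theta_\perp$ with $\theta_\perp\perp\alpha$. Thus $\theta_0$ rescales the read weights and $\theta_\perp$ turns them. Let $K=(v^{-1}I+F)^{-1}F$, so that $K\hat\theta$ is the posterior mean. Put

$$J_1(\theta)=(K\theta)_\perp,\qquad J_2(\theta)=\theta_0J_1(\theta)-\frac{\langle J_1(\theta),\theta_\perp\rangle}{\|\alpha\|^2}\,\alpha .$$

With $\xi$ distributed as $\hat\theta-\theta$, the *rotated update* is

$$f^{\rm rot}=\big\{J_1(\hat\theta)+J_2(\hat\theta)-\mathbb EJ_2(\xi)\big\}\cdot r .\tag{4}$$

Since $J_2$ is a quadratic form, its mean is $\{J_1(\theta)+J_2(\theta)\}\cdot r$. The vector in braces is orthogonal to $\gamma=(1+\theta_0)\alpha+\theta_\perp$. The mean is therefore centred and independent of $(\gamma\cdot r,b)$. So $f^{\rm rot}$ is exactly safe, at every sample size.

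**Small shifts.** Write $(\theta,\hat\theta)=\varepsilon(\vartheta,\hat\vartheta)$ and keep the law of $(\vartheta,\hat\vartheta)$ fixed. The prior variance is then $\varepsilon^2v$, the information is $F/\varepsilon^2$, and $K$ is unchanged. Put

$$\bar\vartheta=K\hat\vartheta,\qquad\tilde z=z-\mathbb E[z\mid\ell_0,b],\qquad G=\mathbb E\big[\sigma'(\ell_0)(\bar\vartheta\cdot\tilde z)^2\big].$$

For Gaussian features we need two more objects. Let $D$ be the residual of $\alpha\cdot r$ regressed on $(1,b)$ with weights $\sigma'(\ell_0)$, and put $\omega=\mathbb E[\sigma'(\ell_0)D^2]$. Let $\eta(\hat\vartheta)$ be the $L^2$ projection of $\bar\vartheta_0$ onto the closed convex cone

$$\mathcal C=\{g(\hat\vartheta)\in L^2:\ \mathbb E[g\mid\vartheta]\le0\}.$$

**Theorem 3 (What finitely many labels guarantee).** *As $\varepsilon\to0$:*

*(i) Let $(\ell_0,b,z)$ have a positive continuous density on the affine hull of its support, with $\ell_0$ not affine in $b$. The supremum of the average improvement over safe updates is $\frac12\varepsilon^2G+o(\varepsilon^2)$. For Gaussian features, $f^{\rm rot}$ attains this expansion.*

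*(ii) For Gaussian features with $\alpha\ne0$, the maximin improvement over $\Gamma_{\varepsilon^2v}$, among all updates, is*

$$\tfrac12\varepsilon^2\big(G+\omega\,\mathbb E\eta^2\big)+o(\varepsilon^2),$$

*and $f^{\rm rot}+\varepsilon\eta D$ attains this expansion. Moreover $\frac12\mathbb E\bar\vartheta_0^2\le\mathbb E\eta^2<\mathbb E\bar\vartheta_0^2$, unless $\bar\vartheta_0=0$.*

For Gaussian features, linearizing the loss at the frozen model would promise $\frac12\varepsilon^2(G+\omega\mathbb E\bar\vartheta_0^2)$. Safety under log loss therefore costs exactly one direction, the scale of the read weights. The maximin update recovers at least half of that cost, through a correction whose mean never raises the scale.

## 5 RELATED WORK

**Not losing to a baseline.** The model, the definition of safety and the class $\Gamma_v$ are due to Anonymous (2027). Projections that never lose under squared error also appear in maximin regression (Meinshausen & Bühlmann, 2015) and semi-supervised learning (Krijthe & Loog, 2017). Krijthe & Loog (2018) prove impossibility results for decreasing margin losses when the missing labels are unrestricted. Here they obey a partly identified logistic model, and improvement is usually possible.

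**Robust prediction under log loss.** A maximin log-loss rule is in general an information projection onto a convex hull (Topsøe, 1979; Grünwald & Dawid, 2004). The verification step in Appendix C is that argument, and our contribution is to compute the projection. Guo et al. (2025) treat mixtures of finitely many sources by an iterative algorithm, noting that the closed forms of squared error are unavailable. Christensen et al. (2020) solve single binary forecasts through the smallest and largest admissible probability. Here those are 0 and 1 at every input, so the guarantee must come from averaging over inputs.

**Borrowed tools.** The bridge law was introduced to make random-intercept models marginally logistic. We use it as a least favourable law. The Fourier step of Theorem 1 follows the Cramér–Wold approach to random-coefficient choice models (Ichimura & Thompson, 1998). Residuals like $\tilde z$ are familiar from single-index efficiency (Klein & Spady, 1993).

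The proof of Lemma 2 uses the maximum-principle method of Li & Yau (1986) and Hamilton (1995). Its sign step is an analogue of the GHS inequality (Ellis et al., 1976). At $\mu=0$ the lemma says that $s\mapsto1/P'_{s^2}(0)$ is convex, a case of Busemann's theorem for log-concave densities (Ball, 1988). We know of no earlier statement for $\mu\neq0$.

## 6 CONCLUSION

Early labels can guarantee a lower log loss for a slow task, however large the unread shift. A safe update improves only by deleting what the refit shows to be obsolete. For Gaussian features, the maximin update serves a fall in the scale of the read weights in full and ignores a pure rise.

The results take the factors, the readouts and the served feature law as known. Theorem 2 needs Gaussian features and a known read part. With noisy labels, safety is exact but optimality is proved only to leading order. These are worst-case results, and we ran no experiments on how often the unfavourable worlds occur.

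## REFERENCES

D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *Journal of the Royal Statistical Society B*, 1974.

Anonymous. Shared-factor distribution shift in multi-task learning: Identification and adaptation. Under review at ICLR, 2027.

K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica*, 1988.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.

T. Christensen, H. R. Moon, and F. Schorfheide. Robust forecasting. arXiv:2011.03153, 2020.

R. S. Ellis, J. L. Monroe, and C. M. Newman. The GHS and other correlation inequalities for a class of even ferromagnets. *Communications in Mathematical Physics*, 1976.

P. D. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 2004.

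Z. Guo, Z. Wang, Y. Hu, and F. Bach. Statistical analysis of conditional group distributionally robust optimization with cross-entropy loss. arXiv:2507.09905, 2025.

R. S. Hamilton. Harnack estimate for the mean curvature flow. *Journal of Differential Geometry*, 1995.

H. Ichimura and T. S. Thompson. Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. *Journal of Econometrics*, 1998.

R. W. Klein and R. H. Spady. An efficient semiparametric estimator for binary response models. *Econometrica*, 1993.

J. H. Krijthe and M. Loog. Projected estimators for robust semi-supervised classification. *Machine Learning*, 2017.

J. H. Krijthe and M. Loog. The pessimistic limits and possibilities of margin-based losses in semi-supervised learning. *NeurIPS*, 2018.

C. J. Lee and D. B. Dunson. Marginally interpretable spatial logistic regression with bridge processes. arXiv:2412.04744, 2024.

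P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Mathematica*, 1986.

N. Meinshausen and P. Bühlmann. Maximin effects in inhomogeneous large-scale data. *Annals of Statistics*, 2015.

F. Topsøe. Information-theoretical optimization techniques. *Kybernetika*, 1979.

Z. Wang and T. A. Louis. Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. *Biometrika*, 2003.

## A WHAT DOES SAFETY FORCE ON AN UPDATE?

This appendix proves the results of Sections 3.2 and 3.3.

**Proof of Proposition 1.** Fix $u=0$ and let $\mu\to-\infty$. Dominated convergence gives $\mathbb E[pf]\to0$. Without a level, take $u=su_0$ and let $s\to\infty$. Then $\mathbb E[pf]\to\mathbb E[1\{u_0\cdot b>0\}f]=0$. In both cases the average improvement tends to $\mathbb EA(\ell_0)-\mathbb EA(\ell_0+f)$. This is negative by Jensen's inequality given $x$, as $A$ is strictly convex. □

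**Proof of Theorem 1.** Fix $\theta$. The label probability $q$ enters equation 1 only through $\mathbb E[q\bar f_\theta]$. If $\mathbb E[\bar f_\theta\mid\ell_\theta,b]=0$, this term is zero for every $q$ that is a function of $(\ell_\theta,b)$. That gives sufficiency in (i), and it gives (ii) once necessity is shown.

For necessity, suppose that $\mathbb E[\bar f_\theta\,\sigma(\ell_\theta+\mu+u\cdot b)]$ is constant for $\mu$ in an open interval and $u$ in an open set $O$. It is analytic in $\mu$, because $\sigma$ is bounded and analytic on the strip $|\mathrm{Im}|<\pi/2$. For each $u\in O$ it is therefore constant over all real $\mu$.

Define the finite signed measure $\nu_u(B)=\mathbb E[\bar f_\theta1\{\ell_\theta+u\cdot b\in B\}]$. Differentiating in $\mu$ gives $\int\sigma'(y+\mu)\,\nu_u(dy)=0$ for all $\mu$. The Fourier transform of $\sigma'$ is $\pi s/\sinh\pi s$, which never vanishes. Hence $\nu_u=0$. So the function

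$$\chi(s,s')=\mathbb E\big[\bar f_\theta\,e^{is\ell_\theta+is'\cdot b}\big]$$

vanishes on the open set $\{(s,su):s\ne0,\ u\in O\}$. If $O=\mathbb R^d$, this set is dense and $\chi=0$ by continuity. Under an exponential moment, Cauchy–Schwarz makes $\chi$ real analytic, so any nonempty $O$ gives $\chi=0$. Uniqueness of Fourier transforms now yields $\mathbb E[\bar f_\theta\mid\ell_\theta,b]=0$.

For (iii), a safe update has $\mathbb E[\ell_0+f\mid\ell_\theta,b]=\bar\ell_\theta$. Jensen's inequality gives $\mathbb EA(\ell_0+f)\ge\mathbb EA(\bar\ell_\theta)$, with equality only if $\ell_0+f=\bar\ell_\theta$. The update $\bar\ell_\theta-\ell_0$ is safe by (i). The case $f=0$ of the same inequality gives the last claim. □

## B WHY IS A STATIONARY WORLD THE WORST ONE?

This appendix proves Lemma 2 and the consequence used in Theorems 2 and 3.

**Proof of Lemma 2.**

*Step 1: bounds on $\kappa$.* The function $P'_w$ is the density of $L+\sqrt wZ$. Differentiating it twice gives

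$$\kappa=1/w-\mathrm{Var}(L\mid L+\sqrt wZ=\mu)/w^2 .$$

The conditional density of $L$ has the form $e^{-U}$ with $U''=1/w+2\sigma'>1/w$. The inequality of Brascamp & Lieb (1976) bounds its variance by $\mathbb E[1/U'']<w$. So $0<\kappa<1/w$. At $w=0$ we have $\kappa=2\sigma'>0$ and $\psi'=-V'$. All the functions below are thus smooth on $\mathbb R\times[0,\infty)$, and $V$, $\psi$ and $Q$ are even in $\mu$.

*Step 2: tails.* Fix $W<\infty$. The remainder $\sigma'(y)-e^{-y}+2e^{-2y}$ and its first four derivatives are bounded by a constant times $e^{-3y}$ on all of $\mathbb R$. Take Gaussian expectations and then logarithms. As $\mu\to\infty$,

$$V=\mu-w/2+2e^{-\mu+3w/2}+O(e^{-2\mu}),$$

with four derivatives, uniformly in $w\le W$. Hence $V'\to1$, $\kappa\to0$, $\psi'\to-1$, $\psi''\to0$ and $Q\to1$, all uniformly.

*Step 3: evolution equations.* The heat equation $\partial_wP_w=\frac12P_w''$ gives

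$$\partial_wV=\tfrac12V''-\tfrac12V'^2,\qquad\partial_w\kappa=\tfrac12\kappa''-\kappa^2-V'\kappa'.\tag{5}$$

Let $\mathcal L=\partial_w-\frac12\partial_\mu^2-(\psi'-V')\partial_\mu$. From equation 5,

$$\mathcal LV'=-\kappa\psi',\qquad\mathcal L\kappa=-\kappa^2-\kappa\psi'^2,\qquad\mathcal L\psi'=-2\kappa\psi'.$$

The rules $\mathcal L(g')=(\mathcal Lg)'+(\psi''-\kappa)g'$ and $\mathcal L(g_1g_2)=g_1\mathcal Lg_2+g_2\mathcal Lg_1-g_1'g_2'$ then give

$$\mathcal L\psi''=\psi''^2-3\kappa\psi''-2\kappa\psi'^2,\qquad\mathcal L(V'\psi')=-2\kappa V'\psi'-\kappa\psi'^2-\kappa\psi''.$$

Put $R=-V'\psi'$, so that $Q=\psi''-\kappa+R$. The terms in $\psi'^2$ cancel, leaving

$$\mathcal LQ=(\psi''-\kappa)^2-2\kappa R=Q^2+R^2-2R(Q+\kappa).\tag{6}$$

*Step 4: $R\ge0$.* Consider $\psi'$ on $[0,\infty)\times[0,W]$. It is zero at $\mu=0$, nonpositive at $w=0$, and negative for large $\mu$. A positive maximum would have $\mathcal L\psi'\ge0$, contradicting $\mathcal L\psi'=-2\kappa\psi'$. So $\psi'\le0\le V'$ for $\mu\ge0$, and $R\ge0$ everywhere by symmetry.

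*Step 5: conclusion.* Suppose $wQ<-1$ somewhere on $\mathbb R\times[0,W]$. By Step 2, $wQ$ attains its minimum, at a point with $w>0$. There $\mathcal L(wQ)\le0$. There also $Q+\kappa<0$, by Step 1. Equation 6 and Step 4 give $\mathcal LQ\ge Q^2$, so

$$\mathcal L(wQ)=Q+w\mathcal LQ\ge Q(1+wQ)>0 .$$

This is a contradiction. □

**Lemma 3 (Critical points are global maxima).** *Let $S\sim\mathcal N(0,t)$ with $t>0$ be independent of $b\sim\mathcal N(0,I)$. For $a\in\mathbb R$ and $\zeta\in\mathbb R^d$, put*

$$h_{a,\zeta}(\mu,u)=\mathbb E\big[\sigma(S+\mu+u\cdot b)(S-a-\zeta\cdot b)\big].$$

*With $V$ and $\kappa$ evaluated at $\mu$ and $w=t+\|u\|^2$, the point $(\mu,u)$ is critical if and only if*

$$a=-cV',\qquad\zeta=-c\kappa u,\qquad\text{where }c=t/(1-\kappa\|u\|^2)>0.\tag{7}$$

*Every critical point has a negative definite Hessian and is a global maximum.*

**Proof.** *Step 1: critical points.* Gaussian integration by parts gives $h=cP'_w(\mu)-aP_w(\mu)$ with $c=t-\zeta\cdot u$. Replace the coordinate $\mu$ by $y=P_w(\mu)$, and write $n=P_w'(\mu)$. At fixed $y$ we have $\partial_w\mu=V'/2$ and $\partial_wn=-n\kappa/2$. Hence

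$$h_y=-cV'-a,\qquad\nabla_uh=-n(\zeta+c\kappa u).$$

Both vanish exactly when $a=-cV'$ and $\zeta=-c\kappa u$. In that case $c=t+c\kappa\|u\|^2$, and $\kappa\|u\|^2<1$ by Lemma 2, which gives equation 7. Conversely, the $c$ of equation 7 satisfies $t-\zeta\cdot u=c$.

*Step 2: the Hessian.* By equation 5, $2\partial_w\kappa=\kappa''-2\kappa^2-V'\kappa'$ at fixed $y$. At a critical point, therefore,

$$h_{yy}=-c\kappa/n,\qquad\nabla_uh_y=-c\kappa'u,\qquad\nabla_u^2h=-nc\big[\kappa I+(\kappa''-\kappa^2-V'\kappa')uu^\top\big].$$

Here $h_{yy}<0$, and its Schur complement is

$$-nc\kappa\,\big[I+Q\,uu^\top\big].$$

Lemma 2 gives $1+Q\|u\|^2\ge t/w>0$. The Hessian is thus negative definite, in either coordinate system.

*Step 3: from local to global.* Let a critical point be given. Take the line $\mathbb R\zeta$, or any line through $0$ if $\zeta=0$ (for $d=0$, the single point $0$). It contains the critical $u$. Turning any $u$ onto this line, opposite to $\zeta$, keeps $w$ and does not lower $c$. So it suffices to maximize over the line.

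The points of the line with $c>|a|$ form an open interval. It contains the critical $u$, because $|V'|<1$. On this interval $\partial_\mu h=-n(cV'+a)$, and $V'$ increases strictly from $-1$ to $1$. So $h$ has a unique maximizer in $\mu$, smooth in $u$. The maximum $\hat h(u)$ exceeds $\max(0,-a)$, the larger of the limits of $h$ as $\mu\to\pm\infty$.

On the line, $\nabla_uh$ points along the line. Every critical point of $\hat h$ therefore comes from a critical point of $h$, and has $\hat h''<0$ by Step 2. A smooth function on an interval with this property has at most one critical point, which is its global maximum.

Outside the interval, $h\le|a|P_w'-aP_w\le\max(0,-a)$, since $P_w'\le\min(P_w,1-P_w)$. □

## C WHICH UPDATE IS MAXIMIN?

This appendix proves the results of Section 3.4. Write $S=\gamma\cdot r$, $t=\|\gamma\|^2$ and $q^*=\sigma(\ell^*)$. Then $\bar\ell_\theta=m+\beta\cdot b+\lambda S$, and $\ell_0-\bar\ell_\theta$ is centred and independent of $(S,b)$.

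**Proof of Theorem 2.** *Step 1: a sufficient condition.* Suppose that

- (a) $q^*$ is a pointwise limit of mixtures of worlds, and
- (b) $\mathbb E[(p-q^*)(\ell^*-\ell_0)]\ge0$ in every world.

By (b) and equation 1, serving $\ell^*$ improves by at least $\mathbb E\,\mathrm{kl}(q^*,p_0)$ in every world. By (a) and dominated convergence, the worst case of any $f$ is at most

$$\mathcal I(f;q^*)=\mathbb E\,\mathrm{kl}(q^*,p_0)-\mathbb E\,\mathrm{kl}\big(q^*,\sigma(\ell_0+f)\big).$$

So $\ell^*$ is the unique maximin logit, with the stated value.

*Step 2: $\lambda\le1$.* Lemma 1 gives (a), with $c=\lambda$ if $\lambda>0$ and with $c\downarrow0$ otherwise. For $0\le\lambda\le1$ we have $\ell^*=\bar\ell_\theta$, so (b) holds with equality. For $\lambda<0$ the left side of (b) equals $-\lambda t\,\mathbb E[p(1-p)]\ge0$.

*Step 3: $\lambda>1$.* For a candidate $\ell=S+\mu+u\cdot b$, put $a=(\mu-m)/(\lambda-1)$ and $\zeta=(u-\beta)/(\lambda-1)$. Then

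$$\ell-\bar\ell_\theta=-(\lambda-1)(S-a-\zeta\cdot b).$$

Equation 3 thus says that $(\mu,u)$ is critical for $h_{a,\zeta}$. By equation 7, this means

$$\mu=\frac{m}{1+(\lambda-1)cV'/\mu},\qquad u=\frac{\beta}{1+(\lambda-1)c\kappa}.$$

The ratio $V'/\mu$, read as $\kappa$ at $\mu=0$, is positive and continuous. The right sides therefore map $\{|\mu|\le|m|,\ \|u\|\le\|\beta\|\}$ continuously into itself. Brouwer's theorem gives a solution in this set.

For any solution, $q^*$ is itself a world, so (a) holds. In the world $(\mu,u)$, the left side of (b) is

$$(\lambda-1)\{h_{a,\zeta}(\mu^*,u^*)-h_{a,\zeta}(\mu,u)\},$$

which is nonnegative by Lemma 3. Every solution thus gives the unique maximin logit, so the solution is unique.

Finally, $\mathrm{Val}=0$ means $\ell^*=\ell_0$. By the three formulas, this happens exactly when $\alpha=\lambda\gamma$ with $0\le\lambda\le1$. □

**Proof of Proposition 2.** Removing worlds gives $\mathrm{Val}\le\mathrm{Val}^\circ$. Since $m=0$, for $\lambda\ge1$ the world $q^*$ has level zero, and equality holds.

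Let $\lambda<1$, $c=\max(\lambda,0)$ and $N=\|b\|/\sqrt d$. For $c>0$, draw $u=(\beta-\sqrt{T_c/d}\,g)/c$ with an independent $g\sim\mathcal N(0,I_d)$. For $c=0$, replace the factor $1/c$ by one that tends to infinity. The resulting mixture of worlds, or its limit, is

$$q=\Pr\big(cL+N\sqrt{T_c}Z\le\ell^*\mid x\big).$$

By Lemma 1, $q^*$ is the same expression with $N$ replaced by $1$. The variable $\ell^*-\ell_0$ is centred and independent of $(q,q^*)$. So equation 1 gives

$$\mathrm{Val}^\circ\le\mathbb E\,\mathrm{kl}(q,p_0)=\mathrm{Val}+\mathbb E\,\mathrm{kl}(q,q^*).$$

By data processing, $\mathrm{kl}(q,q^*)$ is at most the divergence of $\mathcal N(0,N^2)$ from $\mathcal N(0,1)$, which is $\frac12(N^2-1-\log N^2)$. Its mean is $\frac12\{\log(d/2)-\operatorname{digamma}(d/2)\}<1/d$. This also gives the bound $C(1-\lambda)^2/d$ when $\lambda\le\frac12$.

For $\lambda>\frac12$, write $q=\mathbb E[P_{N^2T_c/c^2}(\ell^*/c)\mid x]$. Since $|\partial_wP_w|\le\frac18$,

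$$|q-q^*|\le|N^2-1|\,\mathbb ET_c/(8c^2)\le4(1-\lambda)|N^2-1|.$$

Now use $\mathrm{kl}(q,q^*)\le(q-q^*)^2(2+2\cosh\ell^*)$ and Cauchy–Schwarz. The claim follows because $\mathbb E(N^2-1)^4=O(d^{-2})$ and $\ell^*$ is centred Gaussian with variance at most $\mathbb E\ell_0^2$. □

## D WHAT DO FINITELY MANY LABELS GUARANTEE?

This appendix proves Theorem 3. Expectations now include $\vartheta$. Log loss is nonnegative and affine in the label probability, and the frozen model's log loss is integrable. Conditioning on $(x,\hat\vartheta)$ therefore gives, for every update and every $q(x,\vartheta)\in[0,1]$,

$$\mathbb E\,\mathcal I(f;q)\le\mathbb E\,\mathrm{kl}\big(\mathbb E[q\mid x,\hat\vartheta],\,p_0\big).\tag{8}$$

**Lemma 4 (Expansions).** *Let $f_\varepsilon/\varepsilon\to g$ in $L^2$, and put $q_\varepsilon=\sigma(\ell_0+f_\varepsilon)$. Then*

- *(a) $(q_\varepsilon-p_0)/\varepsilon\to\sigma'(\ell_0)g$ in $L^2$;*
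- *(b) $\varepsilon^{-2}\mathbb E[A(\ell_0+f_\varepsilon)-A(\ell_0)-p_0f_\varepsilon]\to\frac12\mathbb E[\sigma'(\ell_0)g^2]$;*
- *(c) $\varepsilon^{-2}\mathbb E\,\mathrm{kl}(\mathbb E[q_\varepsilon\mid x,\hat\vartheta],p_0)\to\frac12\mathbb E[\sigma'(\ell_0)(\mathbb E[g\mid x,\hat\vartheta])^2]$.*

**Proof.** Taylor's formula gives convergence in probability of each integrand, using (a) for (c). It remains to check uniform integrability. In (a) and (b) it follows from $0<\sigma'\le\frac14$. In (c), convexity of $\mathrm{kl}$ bounds the integrand by $\mathbb E[f_\varepsilon^2/(8\varepsilon^2)\mid x,\hat\vartheta]$, which converges in $L^1$. □

**Proof of Theorem 3(i).** *Step 1: upper bound.* For a bounded continuous $g$, put $q=\sigma(\ell_\theta-\theta\cdot g(\ell_\theta,b))$. By Theorem 1(ii), a safe update has the same improvement against $q$ as in every world. By equation 8 and Lemma 4(c), its average is at most

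$$\tfrac12\varepsilon^2\,\mathbb E\big[\sigma'(\ell_0)\{\bar\vartheta\cdot(z-g(\ell_0,b))\}^2\big]+o(\varepsilon^2),$$

uniformly over safe updates. Let $g(\ell_0,b)\to\mathbb E[z\mid\ell_0,b]$ in $L^2$.

*Step 2: the improvement of a safe update.* Let $f_\varepsilon$ be safe, with $f_\varepsilon/\varepsilon\to g$ in $L^2$. Evaluate it in the world $\sigma(\ell_\theta)$. By Lemma 4(a) and (b), its average improvement is

$$\varepsilon^2\,\mathbb E\big[\sigma'(\ell_0)\{(\vartheta\cdot z)g-g^2/2\}\big]+o(\varepsilon^2).$$

The coefficient is continuous in $g\in L^2$ and equals $G/2$ at $g=\bar\vartheta\cdot\tilde z$. For Gaussian features $\theta\cdot\tilde z=\theta_\perp\cdot r$, so $f^{\rm rot}/\varepsilon$ has exactly this limit.

*Step 3: safe updates for a general density.* Write $s=\ell_0$ and drop affinely redundant coordinates of $b$. Choose coordinates $y$ of $z$ so that $(s,b,y)$ are affine coordinates on the hull, with density $\rho$. Then $\theta\cdot z$ equals $\theta_0s+\theta_\perp\cdot y$ plus an affine function of $b$, with $\theta_0$ and $\theta_\perp$ linear in $\theta$. If $y$ is empty, then $G=0$ and $f=0$ suffices.

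Otherwise take a smooth, compactly supported field $X(s,b,y)$ of $\dim y\times k$ matrices, and put

$$\varphi_\theta=\rho^{-1}\big\{(1+\theta_0)\operatorname{div}_y(X\theta)-\partial_s(\theta_\perp\cdot X\theta)\big\}.$$

Every world's probability $p$ is a smooth function of $(1+\theta_0)s+\theta_\perp\cdot y$ and $b$. On integrating by parts, the two terms of $\mathbb E_x[p\varphi_\theta]$ cancel.

The function $\varphi_\theta$ is a quadratic polynomial in $\theta$ with bounded coefficients. Evaluate it at $\hat\theta$, and subtract the mean of its quadratic part under the noise, as in equation 4. The resulting update has mean $\varphi_\theta$ and is therefore safe. Divided by $\varepsilon$, it tends in $L^2$ to $\rho^{-1}\operatorname{div}_y(X\hat\vartheta)$.

The functions $\rho^{-1}\operatorname{div}_yY$, for smooth compactly supported vector fields $Y$, are dense in $\{g\in L^2:\mathbb E[g\mid s,b]=0\}$. Indeed they lie in this space, and a function orthogonal to all of them has zero distributional gradient in $y$, so it depends only on $(s,b)$. We can thus choose the columns of $X$ so that the limit is arbitrarily close to $\bar\vartheta\cdot\tilde z$. Step 2 completes the proof. □

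**Proof of Theorem 3(ii).** Write $D=\alpha\cdot r-a-\zeta\cdot b$. The part of $r$ orthogonal to $\alpha$ is centred and independent of $(\ell_0,D)$. So no cross terms between $\tilde z$ and $D$ appear below.

*Step 1: upper bound.* For a bounded $\tau(\vartheta)\ge0$ and small $\varepsilon$, put

$$q=\sigma\big(m+\beta\cdot b+(1-\varepsilon\tau)\gamma\cdot r-\varepsilon(\vartheta_0-\tau)(a+\zeta\cdot b)\big).$$

By Lemma 1, $q$ is the mean label probability given $(x,\theta)$ under a law in $\Gamma_{\varepsilon^2v}$. Its logit minus $\ell_0$, divided by $\varepsilon$, tends in $L^2$ to $\vartheta\cdot\tilde z+(\vartheta_0-\tau)D$. By equation 8 and Lemma 4(c), the maximin improvement is at most

$$\tfrac12\varepsilon^2\big\{G+\omega\,\mathbb E(\bar\vartheta_0-\mathbb E[\tau\mid\hat\vartheta])^2\big\}+o(\varepsilon^2).$$

The functions $\mathbb E[\tau\mid\hat\vartheta]$ form a convex cone whose polar is $\mathcal C$. The distance from a point to a convex cone is the norm of its projection onto the polar (Moreau's decomposition). So the infimum over $\tau$ of the last expectation is $\mathbb E\eta^2$.

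*Step 2: the worst world for $D$.* In the coordinates of equation 2, let

$$H(\theta)=\sup_{\mu,u}\ \mathbb E_x\big[\sigma(\mu+u\cdot b+\gamma\cdot r)\,D\big].$$

This function is Lipschitz. Near $\theta=0$ we have $\lambda>0$, and the objective equals $\lambda h_{a/\lambda,\zeta/\lambda}(\mu,u)$ with $t=\|\gamma\|^2$. At $\theta=0$ the point $(m,\beta)$ is critical, by the definition of $D$. Lemma 3 gives $H(0)=\mathbb E[p_0D]$.

The Hessian there is nonsingular. By the implicit function theorem, the critical point continues smoothly in $\theta$, and by Lemma 3 it remains a global maximum. So $H$ is differentiable at $0$, and

$$\nabla H(0)\cdot\theta=\mathbb E_x\big[\sigma'(\ell_0)\,(M^\top\theta\cdot r)\,D\big]=\omega\theta_0 .$$

*Step 3: lower bound.* For $f=f^{\rm rot}+\varepsilon\eta D$ and any law in $\Gamma_{\varepsilon^2v}$, the average improvement is

$$\mathbb E[(p-p_0)f^{\rm rot}]+\varepsilon\,\mathbb E[(p-p_0)\eta D]-\mathbb E[A(\ell_0+f)-A(\ell_0)-p_0f].$$

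By safety, the first term does not depend on the law, and Lemma 4(a) makes it $\varepsilon^2G+o(\varepsilon^2)$. The last expectation is $\frac12\varepsilon^2(G+\omega\mathbb E\eta^2)+o(\varepsilon^2)$ by Lemma 4(b).

Given $\vartheta$, the variable $\eta$ is independent of the unread part and has mean $\bar\eta(\vartheta)\le0$. The middle term is therefore at least

$$\varepsilon\,\mathbb E\big[\bar\eta(\vartheta)\{H(\varepsilon\vartheta)-H(0)\}\big]=\varepsilon^2\omega\,\mathbb E[\eta\vartheta_0]+o(\varepsilon^2),$$

by Step 2 and dominated convergence. This bound does not depend on the law either. Projection onto a cone gives $\mathbb E[\eta\vartheta_0]=\mathbb E[\eta\bar\vartheta_0]=\mathbb E\eta^2$. The three terms add up to the stated value.

*Step 4: the size of $\eta$.* We have $\mathbb E\eta^2=\max_{g\in\mathcal C}\mathbb E[2g\bar\vartheta_0-g^2]$. The choice $g=\min(\bar\vartheta_0,0)$ gives $\frac12\mathbb E\bar\vartheta_0^2$. Equality $\mathbb E\eta^2=\mathbb E\bar\vartheta_0^2$ requires $\bar\vartheta_0\in\mathcal C$. Then the linear function $(K\vartheta)_0$ is nonpositive, hence zero, and $\bar\vartheta_0=0$. □
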